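# Complete Graphical Criterion for Causal Identification from Small Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential covariate adjustment requires every covariate in the adjustment set to be measured. Some covariates, such as the family or the treating physician, can only be *matched*: we see a few units that share the same unknown value. Existing graphical criteria treat such a covariate as either observed or hidden. We give a sound and complete criterion for identifying a causal effect from clusters of any given size $r$. It covers arbitrary acyclic graphs with unit-level hidden confounders and arbitrary sets of treatments and outcomes, and it is complete against all identification strategies. A second complete criterion allows the cluster size to depend on the cardinalities of the variables. Whether some size suffices can be decided in polynomial time, while finding the least size $\chi$ is NP-hard. If the covariate is instead observed and uniform on $d$ levels, the sample threshold for consistent estimation is exactly $d^{1-1/\chi}$.

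## 1 Introduction

Covariate adjustment removes confounding by averaging over measured covariates. Its graphical theory began with the back-door criterion (Pearl, 1995), which Shpitser et al. (2010) extended to a complete one. For treatments given over time, adjustment takes the form of the g-formula (Robins, 1986), for which Pearl and Robins (1995) gave a sufficient condition. Jung, Park and Lee (2024) proposed the more general sequential adjustment criterion, together with an algorithm that removes unnecessary covariates from an adjustment set.

We ask what can be done about a covariate $\Theta$ that can be neither removed nor measured, but is shared within small clusters of units. Sibling studies rest on this idea (Sjölander et al., 2022). The two extremes are understood. With one unit per cluster, $\Theta$ is an ordinary hidden confounder, and the ID algorithm is complete (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). With infinitely many units per cluster, one can adjust within each cluster, as in hierarchical causal models (Weinstein and Blei, 2024). To our knowledge, no complete criterion was available for any size in between, including pairs.

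Table 1: Graphical approaches to a covariate $\Theta$ shared within clusters

| Approach | Access to $\Theta$ | Formulas covered |
|---|---|---|
| Jung, Park and Lee (2024) | measured | sequential adjustment |
| ID algorithm | none ($r=1$) | all |
| Weinstein and Blei (2024) | matched, $r=\infty$ | do-calculus on collapsed models |
| This paper | matched, any finite $r$ | all |

Our contributions are the following.

1. We characterize the effects that are identifiable from clusters of size $r$, for every $r$ (Thm. 1).
2. We characterize the larger class of effects that become identifiable when $r$ may depend on the cardinalities (Thm. 2). For sequential adjustment we give an explicit cluster size (Cor. 1).
3. We decide in polynomial time whether some size suffices (Thm. 3), and show that the question for a fixed $r\ge2$ is NP-complete (Thm. 4).
4. We show that the least cluster size determines how many independent units are needed when $\Theta$ is measured but has many levels (Thm. 5).

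All proofs are in Appendix A.

## 2 Preliminaries

**Graphs.** Let $\mathcal G$ be an acyclic graph on $\mathbf V$ with a set $\mathbf E$ of directed and bidirected edges. For $T\subseteq\mathbf V$, the *districts* of $T$ are its connected components under the bidirected edges inside $T$. We call $T$ *connected* if it has exactly one district. A *sink* of $T$ is a vertex of $T$ with no child in $T$. We write $\mathrm{fa}(T)$ for $T$ together with its parents, and $\mathrm{An}_T(A)$ for $A$ together with its ancestors in the subgraph induced by $T$. For disjoint treatments $\mathbf X$ and outcomes $\mathbf Y$, put
$$\mathbf D:=\mathrm{An}_{\mathbf V\setminus\mathbf X}(\mathbf Y).$$

**Clustered models.** The shared covariate $\Theta$ is not a vertex of $\mathcal G$. Its children form a given set $\mathbf C\subseteq\mathbf V$.

**Definition 1 (Clustered Model).** A clustered model has a finite state space for each vertex, and mutually independent hidden variables $\Theta$ and $U_e$, one for each bidirected edge $e$. Each vertex $a$ has a strictly positive mechanism $P(v_a\mid \mathrm{pa}_a,u_a,\theta)$, where $u_a$ lists the $U_e$ at $a$. The mechanism does not depend on $\theta$ unless $a\in\mathbf C$.

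Fixing $\theta$ gives an ordinary causal model for $\mathcal G$, with law $P_\theta$. A cluster consists of one draw of $\Theta$ followed by $r$ independent units from $P_\Theta$. The observed law and the target are
$$P^{(r)}:=\mathbb E\big[P_\Theta^{\otimes r}\big],\qquad P(\mathbf y\mid \mathrm{do}(\mathbf x)):=\mathbb E\big[P_\Theta(\mathbf y\mid \mathrm{do}(\mathbf x))\big].$$
The hidden variables are unrestricted. In all our counterexamples they take finitely many values.

**Definition 2 (Identifiability).** For given state spaces, size $r$ *suffices* if any two clustered models with the same $P^{(r)}$ have the same $P(\mathbf y\mid\mathrm{do}(\mathbf x))$ for all $\mathbf x,\mathbf y$. The effect is *$r$-identifiable* if size $r$ suffices for every choice of state spaces. It is *finitely identifiable* if, for every choice of state spaces, some size suffices.

**C-factors.** Let $Q_\theta[T]:=\mathbb E_U\prod_{a\in T}P(v_a\mid\mathrm{pa}_a,U_a,\theta)$. Then $Q_\theta[\mathbf V]=P_\theta$ and
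$$P_\theta(\mathbf y\mid\mathrm{do}(\mathbf x))=\sum_{v_{\mathbf D\setminus\mathbf Y}}Q_\theta[\mathbf D].\tag{1}$$
These functions obey two rules:
$$Q[T]=\prod_{K\text{ a district of }T}Q[K],\tag{2}$$
$$\sum_{v_a}Q[T]=Q[T\setminus\{a\}]\quad\text{for each sink $a$ of $T$}.\tag{3}$$

**Hulls.** The *hull* of a connected set $A$ in a graph $\mathcal H$ is the largest connected $T\supseteq A$ with $T=\mathrm{An}_T(A)$. It is the hedge hull of Akbari et al. (2022). To compute it, start from $T=\mathbf V$ and alternately replace $T$ by $\mathrm{An}_T(A)$ and by the district of $T$ containing $A$. We call $A$ *$\mathcal H$-closed* if it equals its hull.

**Proposition 1 (after Tian and Pearl, 2002).** *If positive functions $Q[T]$ obey (2) and (3) for $\mathcal H$, and $A$ is $\mathcal H$-closed, then $Q[A]$ is obtained from $Q[\mathbf V]$ by a fixed sequence of sums, products and quotients.*

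Indeed, an ancestor step repeats (3). A district step uses $Q[K]=\prod_{a\in K}Q[T_{\le a}]/Q[T_{<a}]$ in a topological order.

**Sequential adjustment.** Order the variables as $\mathbf Y_0,\mathbf Z_1,X_1,\mathbf Y_1,\dots,\mathbf Z_m,X_m,\mathbf Y_m$, and let $\mathbf W_i$ collect those before $X_i$. In the terminology of Jung, Park and Lee (2024), $\mathbf Z$ is a sequential adjustment set in $\mathcal G$ if every model for $\mathcal G$ satisfies
$$P_\theta(\mathbf y\mid\mathrm{do}(\mathbf x))=\sum_{\mathbf z}P_\theta(\mathbf x,\mathbf y,\mathbf z)\prod_{i=1}^m\frac{P_\theta(\mathbf w_i)}{P_\theta(\mathbf w_i,x_i)}.\tag{4}$$

## 3 Limitations of Existing Criteria for Clustered Data

### 3.1 Limitation of Treating $\Theta$ as Measured or Hidden

Existing criteria give the same verdict on the next three examples. Adjustment works if $\Theta$ is measured, and the effect is not identifiable if $\Theta$ is hidden. With small clusters, the three behave differently. Superscripts index the units of a cluster.

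**Example 1.** Let $\mathcal G$ be $X\to Y$ and let $\mathbf C=\{X,Y\}$. No finite size suffices. This is the familiar failure of point identification in short nonseparable panels (Chernozhukov et al., 2013).

**Example 2.** Let $\mathcal G$ have the edges $X\to M\to Y\leftarrow Z\leftrightarrow X$, and let $\mathbf C=\{Z,M\}$. Within a cluster the effect is $\sum_{z,m}P(y\mid z,m)P_\theta(z)P_\theta(m,x)/P(x)$. Pairs therefore suffice:
$$P(y\mid\mathrm{do}(x))=\sum_{z,m}P(y\mid z,m)\Pr(Z^1=z,M^2=m\mid X^2=x).$$
The formula takes the covariate from one sibling and the mediator from the other.

**Example 3.** Let $\mathcal G$ have the edges $Z\to X\to Y\leftrightarrow Z$, and let $\mathbf C=\{Z,X\}$. For instance, a physician influences both a recorded assessment $Z$ and the treatment. For binary $Z$, triples suffice:
$$P(y\mid\mathrm{do}(x))=\frac{\Pr(Z^1=Z^2\ne Z^3,\ X^2=X^3=x,\ Y^2=y)}{\Pr(Z^2=0,\ Z^3=1,\ X^2=X^3=x)}.$$
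Cor. 1 explains this formula and shows that exactly $s+1$ units are needed when $Z$ has $s$ values.

### 3.2 Limitation of Other Approaches

One can draw a whole cluster as a single graph and apply identification theory for dependent data (Sherman and Shpitser, 2018). The counterexamples in that theory may give different units different mechanisms, so they prove nothing about exchangeable units. Guo et al. (2024) study exchangeable data whose mechanisms vary independently of one another, whereas $\Theta$ moves several mechanisms together. Rabel and Runge (2026) study identification from general symmetries. Gordon et al. (2023) bound the number of values of the hidden confounder, which we leave unrestricted.

Two classical ideas underlie our analysis. The averages that $r$ independent draws can estimate are polynomials of degree $r$ in the underlying law (Halmos, 1946). Common parameters can be found from moment restrictions that hold for every value of a cluster effect (Bonhomme, 2012). The task is to determine from the graph when such polynomials and restrictions exist.

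## 4 Cluster Identification Criterion

Call a connected set *exposed* if it meets $\mathbf C$, and *insulated* otherwise. The c-factor of an insulated set does not depend on $\theta$. Let $\mathcal G^\Theta$ be $\mathcal G$ with a bidirected edge added between every two vertices of $\mathbf C$. In $\mathcal G^\Theta$, the exposed districts of a set merge into one, and the insulated districts are unchanged. Districts and connectedness refer to $\mathcal G$ unless we say otherwise.

**Definition 3 (Splitting Number).** Let $S_1,\dots,S_k$ be the exposed districts of $\mathbf D$, and write $S_J:=\bigcup_{i\in J}S_i$. A nonempty $J\subseteq[k]$ is *admissible* if $S_J$ is $\mathcal G^\Theta$-closed. The *splitting number* $\chi$ is the least number of parts in a partition of $[k]$ into admissible sets. We put $\chi=0$ if $k=0$, and $\chi=\infty$ if there is no such partition.

**Definition 4 (Cluster Identification Criterion).** The criterion $\mathrm{CIC}(r)$ holds if

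1. every insulated district of $\mathbf D$ is $\mathcal G^\Theta$-closed; and
2. $\chi\le r$.

**Theorem 1 (Soundness and Completeness).** *For every $r\ge1$, the effect is $r$-identifiable if and only if $\mathrm{CIC}(r)$ holds.*

The criterion comes with a formula. For admissible $J$ there is a linear map $\Lambda_J$, computable from $P^{(1)}$, such that $Q_\theta[S_J]=\Lambda_JP_\theta$ for all $\theta$. An admissible partition $J_1,\dots,J_\chi$ then gives
$$P(\mathbf y\mid\mathrm{do}(\mathbf x))=\sum_{v_{\mathbf D\setminus\mathbf Y}}\ \Big(\prod_{S}Q[S](v)\Big)\,\mathbb E\Big[\prod_{j=1}^{\chi}(\Lambda_{J_j}P_\Theta)(v)\Big],\tag{5}$$
where $S$ ranges over the insulated districts of $\mathbf D$. The expectation is a linear function of $P^{(\chi)}$, with unit $j$ supplying the part $J_j$. Thm. 1 says that this way of dividing the work among the units identifies every $r$-identifiable effect. For $r=1$ it recovers the completeness of the ID algorithm.

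If the size may depend on the cardinalities, exactly one further method becomes available: clearing denominators in the formula for an insulated district.

**Theorem 2 (Finite Identifiability).** *The effect is finitely identifiable if and only if every insulated district of $\mathbf D$ is $\mathcal G$-closed and $\chi<\infty$.*

In Example 1, the hull of $\{Y\}$ in $\mathcal G^\Theta$ is $\{X,Y\}$, so $\chi=\infty$. In Example 2, $\{Z\}$ and $\{M\}$ are $\mathcal G^\Theta$-closed but the hull of their union contains $X$, so $\chi=2$. In Example 3, $\{Y\}$ is insulated and $\mathcal G$-closed but not $\mathcal G^\Theta$-closed. That effect is finitely identifiable, yet it is not $r$-identifiable for any $r$.

If $\mathcal G$ has no bidirected edges, the hull of $A\subseteq\mathbf C$ in $\mathcal G^\Theta$ is $\mathrm{An}_{\mathbf C}(A)$, so unions of admissible sets are admissible. Insulated districts are then closed in both graphs. Finite clusters therefore add identifying power only when there is also unit-level confounding.

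**Corollary 1 (Sequential Adjustment with a Matched Covariate).** *Let $\mathbf Z$ be a sequential adjustment set in $\mathcal G$, and suppose $\mathbf C\cap\mathbf D=\emptyset$. If $(\mathbf Z_1,\dots,\mathbf Z_i)$ takes $s_i$ values, then size $1+s_1+\dots+s_m$ suffices. The bound is attained in Example 3, with binary $X,Y$ and any $s_1\ge2$.*

Thus removing covariates from a sequential adjustment set also reduces the cluster size that this method needs.

### 4.1 Constructive Cluster Identification Criterion

Both theorems ask for an admissible partition. One can be found without searching.

**Algorithm 1.**

1. Partition $[k]$ into singletons.
2. While some block $J$ is not admissible, compute the hull $T$ of $S_J$ in $\mathcal G^\Theta$. If $T\not\subseteq S_{[k]}$, return FAIL. Otherwise merge all blocks $J'$ with $S_{J'}\cap T\neq\emptyset$.
3. Return the partition.

**Theorem 3 (Construction).** *Algorithm 1 fails if and only if $\chi=\infty$. Otherwise it returns an admissible partition that refines every other one. Finite identifiability, and $r$-identifiability for some $r$, can both be decided in $O(|\mathbf V|^2(|\mathbf V|+|\mathbf E|))$ time.*

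### 4.2 Minimal Cluster Size

The finest partition may use more units than necessary. Minimizing their number is a coloring problem.

**Theorem 4 (Hierarchy and Hardness).** *For every $r\ge2$, some effect is $r$-identifiable but not $(r-1)$-identifiable. For every fixed $r\ge2$, deciding $r$-identifiability is NP-complete.*

The minimal size also matters for data that are not clustered by design. Suppose that $\Theta$ is observed and uniform on $d$ levels, and that we have $n=n(d)$ independent units. Fix the other state spaces and a lower bound $\lambda>0$ on all mechanism probabilities. Call the effect *estimable* if the error of some estimator tends to zero in probability as $d\to\infty$, uniformly over these models.

**Theorem 5 (Sample Threshold).**

1. *If $\mathrm{CIC}(r)$ holds, the effect is estimable whenever $n/d^{1-1/r}\to\infty$.*
2. *If $\mathrm{CIC}(r)$ fails, there are state spaces and a value of $\lambda$ for which the effect is not estimable whenever $n/d^{1-1/(r+1)}\to0$.*

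When the first condition of Def. 4 holds and $2\le\chi<\infty$, the worst-case threshold is therefore $d^{1-1/\chi}$. Just above it, the effect can be estimated although almost every stratum of $\Theta$ is empty. For comparison, Zeng et al. (2024) show that ordinary adjustment with an unknown covariate distribution needs at least order $d/\log d$ units, and that $n\gg\sqrt d$ suffices under effect homogeneity.

## 5 Conclusion

We have determined which causal effects remain identifiable when a covariate is matched within small clusters instead of measured. Two methods account for all of them: assigning groups of exposed districts to different units, and clearing denominators for insulated districts (Thms. 1 and 2). The same criterion gives algorithms, hardness results and sample thresholds (Thms. 3–5).

The results assume exchangeable units, no interference and one unrestricted cluster-level factor. Our counterexamples may use non-binary variables, and we do not determine the least cluster size for every prescribed state space. That question, and the case of several independent cluster-level factors, remain open.

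## A Proofs

Write $\bar Q[T]:=\mathbb E\,Q_\Theta[T]$. Secs. A.1–A.4 prove Thms. 1 and 2 together.

### A.1 Soundness in Theorems 1 and 2

**Lemma 1.** *If $A$ is $\mathcal G^\Theta$-closed, then $P^{(1)}$ determines $\bar Q[A]$. If $A$ also meets $\mathbf C$, then $P^{(1)}$ determines a linear map $\Lambda$ with $Q_\theta[A]=\Lambda P_\theta$ for all $\theta$.*

*Proof.* Insulated factors can be taken out of the expectation over $\Theta$. Hence $\bar Q$ obeys (2) and (3) for $\mathcal G^\Theta$, and Prop. 1 gives the first claim.

For the second, follow the hull computation from $\mathbf V$ down to $A$. Suppose that $Q_\theta[T]$ is a known linear image of $P_\theta$, so that $\bar Q[T]$ is also known. An ancestor step is a summation, which is linear. Since $A$ meets $\mathbf C$, a district step deletes exactly the insulated districts $K$ of $T$. It divides $Q_\theta[T]$ by the functions $Q_\theta[K]=\bar Q[K]$. These do not depend on $\theta$ and are computable from $\bar Q[T]$, so this step is also a known linear map. ∎

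Eq. (5) follows from (1), (2) and Lemma 1. Under $\mathrm{CIC}(r)$, each of its terms is determined by $P^{(r)}$. This proves soundness in Thm. 1.

For Thm. 2, it remains to identify $Q[S]$ when $S$ is insulated and $\mathcal G$-closed. Fix the state spaces and a configuration $v$. By Prop. 1, $Q[S](v)=f(P_\theta)/h(P_\theta)$ for all $\theta$, where $f$ and $h$ are fixed nonzero polynomials with nonnegative coefficients. Thus $h(P_\theta)>0$ and
$$Q[S](v)=\frac{\mathbb E f(P_\Theta)}{\mathbb E h(P_\Theta)}.\tag{6}$$
Both expectations are determined by $P^{(r)}$ once $r$ is at least the degrees of $f$ and $h$. ∎

### A.2 Tools for Completeness

The plan is to exhibit obstructions at parameter values that need not define probability models. Polynomial identities then transfer them to strictly positive models. We first reduce the target to $\bar Q[\mathbf D]$.

**Lemma 2.** *Suppose two clustered models have the same $P^{(r)}$ and different $\bar Q[\mathbf D]$. Then size $r$ does not suffice on certain enlarged state spaces, which depend only on the graph, the query and the original state spaces.*

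*Proof.* In topological order, give each $a\in\mathbf D$ an extra coordinate $W_a$. With probability $1-\epsilon$ it equals the tuple consisting of $V_a$ and the $W_w$ for the parents $w\in\mathbf D$ of $a$. Otherwise it is uniform. The original coordinates ignore the new ones. The enlarged models are positive and still have the same $P^{(r)}$.

Every vertex of $\mathbf D$ has a directed path to $\mathbf Y$ within $\mathbf D$, so at $\epsilon=0$ the variable $W_{\mathbf Y}$ determines $V_{\mathbf D}$. The linear map from laws of $V_{\mathbf D}$ to laws of $W_{\mathbf Y}$ is therefore injective at $\epsilon=0$, and hence for small $\epsilon>0$. Under $\mathrm{do}(\mathbf x)$, the law of $V_{\mathbf D}$ is $\bar Q[\mathbf D]$ evaluated at $\mathbf x$. So the two effects differ. ∎

From here through Sec. A.4, each state space is $\{\pm1\}^{n_a}$ with $n_a\ge1$. Let $q[T]$ be $Q[T]$ multiplied by the number of configurations of $T$. In this scale, (2) is unchanged and the sum in (3) becomes an average.

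For connected $K$, call a function of $v_{\mathrm{fa}(K)}$ *$K$-centered* if its average over each single sink of $K$ is zero. Given a $K$-centered function $g_K$ for every connected $K$, define
$$q_g[T]:=\sum_{\mathcal K}\prod_{K\in\mathcal K}g_K,\tag{7}$$
where $\mathcal K$ ranges over families of pairwise disjoint connected subsets of $T$, including the empty family. The next lemma perturbs the uniform law, in the spirit of Evans (2018).

**Lemma 3 (Realization).**

1. *For all $g$ near zero, $q_g$ is the family of scaled c-factors of a positive model for $\mathcal G$. The law of $U$ is fixed, and for exposed $K$ the function $g_K$ enters only the mechanisms of $\mathbf C$.*
2. *Let real functions $q[T]$ of $v_{\mathrm{fa}(T)}$ satisfy $q[\emptyset]=1$ and the scaled rules (2) and (3). Then $q=q_g$ for some $g$. If $q[T]=1$ whenever $T\cap\mathbf C=\emptyset$, then $g_K=0$ for every insulated $K$.*

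*Proof.* (1) A *character* is a product of bits. The $K$-centered functions have a basis of characters $\xi=\prod_{w\in\mathrm{fa}(K)}\xi_w(v_w)$ in which $\xi_w$ is nonconstant for every sink $w$ of $K$.

We first factor such a $\xi$. Put $\zeta_w=\xi_w$ for sinks of $K$, let $\zeta_w$ be any nonconstant character of $v_w$ for other $w\in K$, and put $\zeta_w=1$ for $w\notin K$. Assign each $w\in\mathrm{fa}(K)$ that is not a sink of $K$ to one of its children in $K$. Then
$$\xi=\prod_{a\in K}h_a,\qquad h_a:=\zeta_a\prod_{w\text{ assigned to }a}\xi_w\zeta_w.$$
Each $h_a$ depends only on $a$ and its parents, and averages to zero over $v_a$.

Index all pairs $(K,\xi)$ by $j$. Let $c_j$ be the coefficient of $\xi_j$ in $g_{K_j}$, and let $h_{a,j}$ be the factors just constructed. Choose a bidirected spanning tree of $K_j$, and for each tree edge $e$ put an independent uniform sign $\sigma_{e,j}$ into $U_e$. Choose $a_j\in K_j$, with $a_j\in\mathbf C$ if $K_j$ is exposed. Give $a$ the following density relative to the uniform law:
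$$f_a=1+\sum_{j:\,a\in K_j}c_{a,j}\,h_{a,j}\prod_{e\ni a}\sigma_{e,j}.$$
The product is over edges of the $j$th tree. We set $c_{a,j}=\rho$ for $a\ne a_j$, and $c_{a_j,j}=c_j\rho^{1-|K_j|}$. These densities are normalized. They are positive for a small fixed $\rho>0$ and all sufficiently small $g$.

Expand $\prod_{a\in T}f_a$, so that each vertex selects either $1$ or an index $j$. If the vertices selecting $j$ form a nonempty proper subset of $K_j$, some $\sigma_{e,j}$ occurs exactly once and the term has mean zero. The remaining terms sum to (7).

(2) Use induction on $|T|$. For disconnected $T$, both $q$ and $q_g$ factor over districts. For connected $K$, define $g_K$ by requiring $q_g[K]=q[K]$. Let $a$ be a sink of $K$. In (7), a family other than $\{K\}$ that covers $a$ has exactly one factor depending on $v_a$, and that factor averages to zero. The families that miss $a$ sum to $q[K\setminus\{a\}]$ by induction. Rule (3) now shows that $g_K$ averages to zero over $v_a$. The last claim follows from the same recursion. ∎

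**Lemma 4 (Mixtures).** *Consider positive models with laws $P_{\varphi,\theta}$, where $\varphi$ lies in an open interval and $\theta\in\Omega$. Suppose that $\theta$ enters only the mechanisms of $\mathbf C$, and that the laws are continuous in $\varphi$.*

1. *Fix $\varphi$. If $\psi(\theta)$ is not a linear function of $P_{\varphi,\theta}^{\otimes r}$ on $\Omega$, then two finitely supported laws of $\Theta$ give the same $P^{(r)}$ and different $\mathbb E\psi(\Theta)$.*
2. *If $W:=\mathrm{span}\{P_{\varphi,\theta}^{\otimes r}:\theta\in\Omega\}$ does not depend on $\varphi$, then two finite mixtures with different values of $\varphi$ have the same $P^{(r)}$.*

*Proof.* (1) By linear algebra, some finitely supported signed measure on $\Omega$ annihilates $P_{\varphi,\theta}^{\otimes r}$ but not $\psi$. Its total mass is zero, because the entries of each tensor sum to one. Normalize its positive and negative parts.

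(2) Fix $\varphi$, and choose $\theta_1,\dots,\theta_L$ whose tensors form a basis of $W$. Let $p$ be their average. For $\varphi'$ near $\varphi$, the tensors $P_{\varphi',\theta_i}^{\otimes r}$ also form a basis of $W$. The coordinates of $p$ in this basis are close to $1/L$, hence positive. They sum to one, as is seen by summing all entries. ∎

### A.3 Completeness for Exposed Districts

**Lemma 5.** *There are state spaces on which, for every $r<\chi$, the law $P^{(r)}$ does not determine $\bar Q[\mathbf D]$.*

*Proof.* We build a family with one parameter $t_i$ for each exposed district. Its observed law will contain the monomial $t_I:=\prod_{i\in I}t_i$ only when $I$ is empty or admissible, while the target will contain $t_{[k]}$. The parity factors below adapt those of Shpitser and Pearl (2006).

*Step 1: construction.* Call $J\subseteq[k]$ *bad* if it is nonempty and not admissible. For bad $J$, let $T_J\supsetneq S_J$ be the hull of $S_J$ in $\mathcal G^\Theta$. It is connected in $\mathcal G^\Theta$ and meets $\mathbf C$, so all its districts are exposed. For each $w\in T_J\setminus S_J$, choose a child $\mathrm{ch}_J(w)\in T_J$. Also choose a district $F_J^*$ of $T_J$ that is not contained in $S_J$.

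Give each vertex $a$ a bit $b_a$, and a further bit $b_a^J$ for every bad $J$. For a district $F$ of $T_J$, set
$$m_{J,F}:=\epsilon_{J,F}\prod_{w\in F\setminus S_J}b_w^J\prod_{w:\ \mathrm{ch}_J(w)\in F}b_w^J,$$
where $\epsilon_{J,F}=-1$ if $F=F_J^*$, and $\epsilon_{J,F}=1$ otherwise. Over all districts of $T_J$, each bit that occurs does so twice. Hence
$$\prod_Fm_{J,F}=-1.\tag{8}$$

Say that $I\subseteq[k]$ *activates* $(J,F)$ if $S_I\cap F=S_J\cap F$. For $t\in\mathbb R^k$, define $q_t[T]:=\sum_{I\subseteq[k]}t_I\,q_I[T]$, where
$$q_I[T]:=\mathbf 1[S_I\subseteq T]\prod_{a\in S_I}b_a\prod_{\substack{(J,F)\text{ activated by }I\\F\subseteq T}}(1+m_{J,F}).$$

*Step 2: the family satisfies Lemma 3(2).* The function $q_t[T]$ depends only on $v_{\mathrm{fa}(T)}$. It equals $1$ if $T\cap\mathbf C=\emptyset$, since every $S_i$ and every $F$ is exposed.

For rule (2), each $S_i$ or $F$ contained in $T$ lies within one district of $T$. When $S_I\subseteq T$, activation of $(J,F)$ depends only on the $S_i$, $i\in I$, that lie in the district containing $F$. So the sum over $I$ factors over the districts of $T$.

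For rule (3), let $a$ be a sink of $T$ and let $S_I\subseteq T$. If $a\in S_I$, averaging over $b_a$ gives $0=q_I[T\setminus\{a\}]$. Suppose instead that $a\notin S_I$. Since $a$ has no child in $T$, the bit $b_a^J$ can occur only in the factor $(J,F)$ with $a\in F$. If that factor is present, activation gives $a\notin S_J$. Then $b_a^J$ occurs exactly once in $m_{J,F}$, and the factor averages to $1$. Different $J$ use different bits, so the average is $q_I[T\setminus\{a\}]$.

Thus $q_t=q_{g(t)}$, where $g(t)$ vanishes on insulated sets.

*Step 3: the observed law.* A bad $J$ activates $(J,F)$ for every district $F$ of $T_J$. By (8), one of these factors vanishes at each configuration, so $q_J[\mathbf V]=0$. Hence $q_t[\mathbf V]$ contains $t_I$ only for empty or admissible $I$. A product of $r$ of its entries can contain $t_{[k]}$ only if $[k]$ is a disjoint union of at most $r$ admissible sets. For $r<\chi$, no such product contains $t_{[k]}$.

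*Step 4: the target.* If $F_J^*\subseteq\mathbf D$, then $F_J^*\subseteq S_{[k]}$, because $F_J^*$ is connected and exposed. Since $F_J^*\not\subseteq S_J$, the set $[k]$ does not activate $(J,F_J^*)$. So no factor with a negative sign occurs in $q_{[k]}[\mathbf D]$. At the all-ones configuration $\mathbf 1$, the coefficient of $t_{[k]}$ in $q_t[\mathbf D](\mathbf 1)$ is therefore positive.

*Step 5: positive models.* Let $\Omega$ be a small neighborhood of zero in the space of $g$ that vanish on insulated sets. Suppose that $q_g[\mathbf D](\mathbf 1)$ is a linear function of $q_g[\mathbf V]^{\otimes r}$ on $\Omega$. Both sides are polynomials in $g$, so the identity also holds at every $g(t)$. This contradicts Steps 3 and 4. Lemmas 3(1) and 4(1), with $\theta=g$, give the two models. ∎

### A.4 Completeness for Insulated Districts

**Lemma 6.** *Let $S$ be an insulated district of $\mathbf D$.*

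1. *If $S$ is not $\mathcal G$-closed, then on binary state spaces no $P^{(r)}$ determines $\bar Q[\mathbf D]$.*
2. *If $S$ is $\mathcal G$-closed but not $\mathcal G^\Theta$-closed, then for each $r$ there are state spaces on which $P^{(r)}$ does not determine $\bar Q[\mathbf D]$.*

*Proof.* Give each vertex a bit $b_a$, and put $\beta:=\prod_{a\in S}b_a$. Any $g_K$ not specified below is zero.

(1) Let $T\supsetneq S$ be the hull of $S$ in $\mathcal G$. All sinks of $T$ lie in $S$, so $\beta$ is both $S$-centered and $T$-centered. Also $T\not\subseteq\mathbf D$, since $S$ is a district of $\mathbf D$. Take $g_S=\varphi\beta$ and $g_T=-\varphi\beta$, with $\varphi$ small and no dependence on $\theta$. Then $q_g[\mathbf V]=1$ for every $\varphi$, while $q_g[\mathbf D]=1+\varphi\beta$.

(2) We build a curve of models of low degree that passes through many parameter values at which $Q[S]$ cannot be seen.

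*Step 1: a directed graph on districts.* Let $T$ be the hull of $S$ in $\mathcal G^\Theta$. It is not connected in $\mathcal G$, since $S$ is $\mathcal G$-closed. It is connected in $\mathcal G^\Theta$, so all its districts are exposed. Let $F_0$ be the district containing $S$.

Call $z\in T\setminus S$ an *arc* if it is a sink of its own district. Choose a child of $z$ in $T$. This child lies in another district, and we regard $z$ as leading from its own district to that one. Every district other than $F_0$ has an outgoing arc. So does $F_0$. Otherwise all its sinks would lie in $S$, and $\mathcal G$-closedness would give $F_0=S$, which is not exposed.

*Step 2: states.* Let $N>r|\mathbf V|$ be a power of two. Give each arc $z$ a type $\tau_z\in\{1,\dots,N\}$, and a bit $b_z^\gamma$ for each simple directed cycle $\gamma$ of arcs through $z$. For every cycle $\gamma$, choose signs $\epsilon_{z,\gamma}$ whose product around $\gamma$ is $-1$. Call $z$ *$\ell$-correct* if $\tau_z=\ell$ and
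$$b_z^\gamma=\epsilon_{z,\gamma}\,b_{z'}^\gamma\quad\text{for every $\gamma$ through $z$, where $z'$ precedes $z$ on $\gamma$}.$$
By the choice of signs, no cycle consists entirely of $\ell$-correct arcs.

Let $\delta_{z,\ell}$ be the indicator that $z$ is $\ell$-correct, scaled to have average $1$ over $v_z$. For each district $F$ of $T$, put
$$w_{F,\ell}:=\prod_{z\text{ leaving }F}(1-\delta_{z,\ell}).$$
The arcs entering $F$ are parents of $F$ that lie outside $F$. Hence $w_{F,\ell}$ is a function of $v_{\mathrm{fa}(F)}$ that averages to zero over each arc leaving $F$. It equals $1$ unless one of those arcs is $\ell$-correct.

*Step 3: the curve.* For $F\ne F_0$, let $E_F=E_F(v)$ be the set of types on the arcs entering $F$. For $\ell\in E_F$, let $L_\ell$ be the polynomial of degree $|E_F|$ that equals $1$ at $\ell$ and $0$ at the other points of $E_F\cup\{0\}$. For real $\alpha$, define
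$$g_F^\alpha:=-\sum_{\ell\in E_F}L_\ell(\alpha)\,w_{F,\ell},\qquad R_\alpha:=\prod_{F\ne F_0}(1+g_F^\alpha).$$
Every sink of such an $F$ is an arc, so $g_F^\alpha$ is $F$-centered. Moreover $g_F^0=0$, and every entry of $R_\alpha$ has degree at most $|\mathbf V|$ in $\alpha$. We claim that
$$R_\ell\,(1-w_{F_0,\ell})=0\qquad(\ell=1,\dots,N).\tag{9}$$
Suppose the left side is nonzero at some $v$. Then an $\ell$-correct arc leaves $F_0$. If an $\ell$-correct arc enters $F\neq F_0$, then $\ell\in E_F$ and $1-w_{F,\ell}=1+g_F^\ell\ne0$, so an $\ell$-correct arc leaves $F$ too. We can thus follow $\ell$-correct arcs forever. This produces a cycle of them, a contradiction.

*Step 4: equal spans.* Let $H$ be the span of $w_{F_0,1},\dots,w_{F_0,N}$. For $\theta=(\alpha,\eta)\in\mathbb R\times H$, take
$$g_S=\varphi\beta,\qquad g_{F_0}=\beta\eta,\qquad g_F=g_F^\alpha\quad(F\ne F_0).$$
The function $\beta\eta$ is $F_0$-centered: $\beta$ centers the sinks in $S$, and $\eta$ centers the others. The parameter $\theta$ enters only exposed sets. By (7), the observed density is
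$$p_{\varphi,\alpha,\eta}=R_\alpha\big(1+\beta(\varphi+\eta)\big).$$
Its $r$th tensor power has degree less than $N$ in $\alpha$. By interpolation, it is a linear combination of its values at $\alpha=1,\dots,N$. At those values, (9) gives, for any $\varphi'$,
$$p_{\varphi,\ell,\eta}=p_{\varphi',\,\ell,\ \eta+(\varphi-\varphi')w_{F_0,\ell}}.$$
So the span of $p_{\varphi,\theta}^{\otimes r}$ over all $\theta$ does not depend on $\varphi$. Since the tensor is polynomial in $\theta$, any neighborhood $\Omega$ of zero gives the same span.

For small $\Omega$ and small $\varphi$, Lemma 3(1) realizes the family by positive models. Lemma 4(2) gives two clustered models with different $\varphi$ and the same $P^{(r)}$.

Finally, $F_0\not\subseteq\mathbf D$, so $\bar Q[\mathbf D]$ equals $1+\varphi\beta$ times a positive function that does not depend on the bits $b_a$, $a\in S$. Flipping one of those bits recovers $(1+\varphi)/(1-\varphi)$ as a ratio. The two models therefore have different $\bar Q[\mathbf D]$. ∎

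Lemmas 5 and 6, together with Lemma 2, prove completeness in Thm. 1. The state spaces in Lemmas 5 and 6(1) do not depend on $r$, which proves completeness in Thm. 2. ∎

### A.5 Proof of Corollary 1

Since $\mathbf C\cap\mathbf D=\emptyset$, the left side of (4) does not depend on $\theta$. Multiply (4) by
$$h(P_\theta):=\prod_{i=1}^m\ \prod_{\mathbf z_1,\dots,\mathbf z_i}P_\theta(\mathbf w_i,x_i),$$
which has degree $\sum_is_i$. The right side becomes a polynomial of degree $1+\sum_is_i$. Taking expectations as in (6) proves the bound. For $m=1$ and binary $Z$, this gives the formula in Example 3.

For sharpness, let $Z$ have $s\ge2$ values, and let $U$ be a uniform sign shared by $Z$ and $Y$. For $\varphi\in(1/4,3/4)$, set
$$P(Y=1\mid X=1,u)=\varphi+u/4,\qquad P(Y=1\mid X=0,u)=1/2.$$
Then $P(Y=1\mid\mathrm{do}(X=1))=\varphi$. Let $\theta=(p,c,\pi)$ specify positive mechanisms $P(z\mid u,\theta)=p_z+uc_z$ and $P(X=1\mid z,\theta)=\pi_z$, where $\sum_z p_z=1$ and $\sum_z c_z=0$.

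The law $P_{\varphi,\theta}$ is a fixed affine function of $p_z$, $b_z:=p_z\pi_z$ and $a_z:=\pi_z(\varphi p_z+c_z/4)$. As $\theta$ varies, these coordinates fill an open piece of the hypersurface
$$\sum_zp_za_z\prod_{z'\ne z}b_{z'}-\varphi\prod_zb_z=0$$
in the affine space $\sum_z p_z=1$. This polynomial has degree $s+1$. It is irreducible, being of degree one in the $a_z$ with coprime coefficients. The piece is the graph of $a_1$ over an open set of the other coordinates, so every polynomial vanishing on it is a multiple of this one.

A linear function of $P_{\varphi,\theta}^{\otimes s}$ has degree at most $s$ in these coordinates. If it vanishes for all $\theta$, it therefore vanishes on the whole affine space. So the span of these tensors does not depend on $\varphi$, and Lemma 4(2) shows that size $s$ does not suffice. ∎

### A.6 Proof of Theorem 3

Suppose an admissible partition exists, and fix one. We show that the current partition always refines it. This is true at the start. Let the block $J$ lie in the admissible part $J'$, and let $T$ be the hull of $S_J$. The set $T\cup S_{J'}$ is connected in $\mathcal G^\Theta$, and each of its vertices has a directed path to $S_{J'}$ within it. Since $S_{J'}$ is closed, $T\subseteq S_{J'}$. So the algorithm does not fail, and it merges only blocks inside $J'$.

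In every iteration that does not fail, $S_J\subsetneq T\subseteq S_{[k]}$, so at least two blocks merge. The algorithm therefore stops, and any partition it returns is admissible.

At most $2k$ blocks ever appear. Testing the insulated districts takes $O(|\mathbf V|)$ further hulls. Each hull needs $O(|\mathbf V|)$ linear-time searches, with the clique on $\mathbf C$ represented by one auxiliary vertex. Thms. 1 and 2 finish the proof. ∎

### A.7 Proof of Theorem 4

An admissible partition is a certificate, so the problem is in NP. For hardness, take a hypergraph on $[k]$ whose edges have two or three vertices. Let $\mathbf Y=\mathbf C=\{Y_1,\dots,Y_k\}$, and add new treatments for each edge as follows.

- For $\{i,j\}$, add one treatment $X$ with $Y_i\leftrightarrow X\to Y_j$.
- For $\{i,j,l\}$, add four treatments with
$$X_2'\to X_1\to Y_j,\qquad X_1'\to X_2\to Y_l,\qquad X_1\leftrightarrow X_1'\leftrightarrow Y_i\leftrightarrow X_2'\leftrightarrow X_2.$$

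Then $\mathbf D=\mathbf Y$, and its districts are the exposed singletons $S_i=\{Y_i\}$. If $J$ contains an edge, the treatments of that edge belong to the hull of $S_J$ in $\mathcal G^\Theta$.

Conversely, suppose this hull $T$ is larger than $S_J$. Outcomes have no children, so $T\cap\mathbf Y=S_J$ and $T$ contains a treatment. For a two-vertex edge, connectedness forces $Y_i\in T$ and ancestry forces $Y_j\in T$. For a three-vertex edge, connectedness and ancestry alternately give
$$X_1\in T\Rightarrow X_1'\in T\Rightarrow X_2\in T\Rightarrow X_2'\in T\Rightarrow X_1\in T.$$
So all four treatments lie in $T$, which forces $Y_i,Y_j,Y_l\in T$.

Hence a nonempty $J$ is admissible exactly when it contains no edge, and $\chi$ is the chromatic number of the hypergraph. The complete graph on $r$ vertices gives the first claim. Two-colorability of such hypergraphs, and $r$-colorability of graphs for fixed $r\ge3$, are NP-complete (Garey and Johnson, 1979, problems SP4 and GT4). Thm. 1 gives the second claim. ∎

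### A.8 Proof of Theorem 5

(1) For configurations $v^1,\dots,v^r$, average the quantity
$$d^{r-1}\,\mathbf 1[\Theta^{i_1}=\dots=\Theta^{i_r}]\prod_{j=1}^r\mathbf 1[\mathbf V^{i_j}=v^j]$$
over all ordered tuples of distinct units. The result is unbiased for $P^{(r)}(v^1,\dots,v^r)$. Disjoint tuples are independent. Two tuples sharing $s\ge1$ units have product moment at most $d^{s-1}$, and they make up a fraction $O(n^{-s})$ of all pairs of tuples. The variance is therefore $O\big(\sum_{s=1}^rd^{s-1}/n^s\big)$, which tends to zero.

Eq. (5) is a fixed function of $P^{(r)}$ built from sums, products and quotients. It is uniformly continuous near the compact set of laws whose entries are at least $\lambda^{r|\mathbf V|}$. Substituting the estimate gives uniform consistency.

(2) Take the two models from the completeness proof of Thm. 1. They have the same $P^{(r)}$ and different effects, and their mechanism probabilities are at least some $\lambda>0$. For each of them, build a random model with $d$ observed levels by assigning to every level an independent value of $\theta$ from the mixing law. The resulting effect has the original effect as its mean, and has variance at most $1/d$.

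The probability that some level occurs more than $r$ times in the sample is at most $n^{r+1}/d^r$, which tends to zero. Given any sequence of levels with multiplicities at most $r$, the data have the same law under both constructions. This is because different levels are independent, and each contributes a marginal of $P^{(r)}$. The two data laws thus have total variation distance tending to zero, while the effects concentrate at different values. No estimator is uniformly consistent. ∎
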